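# On the sharp variation condition for the proximal parameter in the variable metric proximal point algorithm with BFGS updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Qian proved Q-superlinear convergence of the BFGS variable metric proximal point algorithm for a proximal parameter $\lambda_k$ that is eventually constant and sufficiently large. They also assume quadratic growth of the inverse operator with a symmetric derivative, summable relative errors, and Q-linear convergence. Keeping these three hypotheses, we determine how much $\lambda_k\ge1$ may vary. Q-superlinear convergence holds, in every finite dimension, whenever $\{1/\lambda_k\}$ has finite 2-variation. The square cannot be replaced by any gauge of smaller order. On every strongly convex quadratic with non-scalar Hessian, and with exact proximal steps, Q-superlinear convergence can fail although $\{1/\lambda_k\}$ has finite $p$-variation for all $p>2$. This can happen with $\lambda_k\to\infty$, when the algorithm without updating is Q-superlinear. Summability of $|\lambda_{k+1}-\lambda_k|^p$ for all $p>1$ is not sufficient either.

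**Key words.** proximal point methods – BFGS update – superlinear convergence – $p$-variation – counterexample

## 1. Introduction

The variable metric proximal point algorithm (VMPPA) of Burke and Qian [4,5] solves $0\in T(z)$, for a maximal monotone operator $T$, by applying a secant method to the residual $(I+\lambda_kT)^{-1}-I$. The algorithm permits a new parameter $\lambda_k$ at every iteration. Its superlinear convergence theorem for the BFGS update [5, Theorem 1], however, requires $\lambda_k$ to be eventually constant. When $\lambda_k$ changes, the secant pair compares values of two different maps, and the matrix carries information about maps that are no longer in use. We ask how far the requirement can be relaxed.

In [16], Rockafellar obtains superlinear convergence of the classical method by increasing $\lambda_k$ to infinity, and the scalar updates of Lemaréchal and Sagastizábal [10] work on the same principle. In [3], Bonnans, Gilbert, Lemaréchal and Sagastizábal avoid the moving map by taking secant pairs from a smooth objective function itself. Summable changes of a metric are a familiar condition for the convergence of proximal methods [7,14], but these results do not describe the behavior of the BFGS matrices.

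The available approach to our question is to regard the drift of the parameter as an error in the secant equation. The theorem of Byrd and Nocedal [6] used in [5] then covers $\sum|1/\lambda_k-1/\lambda_\infty|<\infty$. Their potential function also tolerates square-summable errors, as An [1] uses for a difference-of-convex method, and this covers $\sum|1/\lambda_k-1/\lambda_\infty|^2<\infty$. Such conditions prescribe a rate of convergence for the parameters. They exclude even monotone sequences like $\lambda_k=\ln(k+3)$.

We show that no rate is needed. Under the remaining hypotheses of [5, Theorem 1], it suffices that
$$\sup_{k_0<k_1<\cdots}\ \sum_i\big|1/\lambda_{k_{i+1}}-1/\lambda_{k_i}\big|^2<\infty .$$
The main step bounds the 2-variation of the BFGS matrices, and can be seen as a quantitative relative of the matrix convergence theorem of Ge and Powell [8]. Young's inequality [17] fails for two sequences of finite 2-variation. To reach this endpoint we combine the integration techniques of Lyons [13] and Gubinelli [9] with a decomposition of the spectrum.

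We then show that the square cannot be improved. The examples are planar, as are Powell's analysis of unit-step BFGS [15] and the recent example of Liu, Li and Wen [11], which is Q-superlinear with Q-order one. In [11] a function is built to fit a trajectory. Here the function is a given quadratic, all evaluations are exact, and after initialization the only freedom is the scalar $\lambda_k$. The use of small oscillations to produce a second-order drift is borrowed from nonholonomic control; see [12].

Section 2 describes the algorithm and the notion of variation. Section 3 states the results and proves the convergence theorem. Section 4 constructs the examples.

Norms are Euclidean for vectors and spectral for matrices, and $\mathbb B$ is the closed unit ball. We write $\Delta a_k=a_{k+1}-a_k$, and $a\lesssim b$ means $a\le Cb$ for a constant $C$.

## 2. The algorithm with a varying parameter

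Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone and let $\lambda_k\ge1$. Put $\mu_k=1/\lambda_k$ and $D_k=(I+\lambda_kT)^{-1}-I$.

**The VMPPA with BFGS updating [5].** Choose $z^0$ and a symmetric positive definite $H_0$. Set
$$z^{k+1}=z^k+H_kw^k,\qquad w^k\approx D_k(z^k).$$
Let $s^k=z^{k+1}-z^k$, $y^k=w^k-w^{k+1}$ and $B_k=H_k^{-1}$. If $y^{kT}s^k\le0$, keep $B_{k+1}=B_k$. Otherwise
$$B_{k+1}=B_k-\frac{B_ks^ks^{kT}B_k}{s^{kT}B_ks^k}+\frac{y^ky^{kT}}{y^{kT}s^k}.\tag{1}$$

We consider runs that never reach the solution $\bar z$, and put $\rho_k=\|z^{k+1}-\bar z\|/\|z^k-\bar z\|$. The first three hypotheses of [5] are these.

- **(H1)** $T^{-1}(0)=\{\bar z\}$, and there is a matrix $J$ with $\emptyset\ne T^{-1}(v)\subset\bar z+Jv+O(\|v\|^2)\mathbb B$ for small $v$.
- **(H2)** $\|w^k-D_k(z^k)\|\le\delta_k\|w^k\|$, where $\sum\delta_k<\infty$.
- **(H3)** The convergence is Q-linear: $\limsup\rho_k<1$.

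The fourth, (H4), is that $\lambda_k\equiv\lambda>2\|J\|$ for large $k$. Monotonicity makes $J$ positive semidefinite. We write $G(\mu)=(I+\mu J)^{-1}$ and $G_k=G(\mu_k)$.

**Definition 1.** Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing. The *$\varphi$-variation* of $\{\mu_k\}$ is the supremum of $\sum_i\varphi(|\mu_{k_{i+1}}-\mu_{k_i}|)$ over all increasing sequences of indices. For $\varphi(x)=x^p$ we speak of *$p$-variation*.

A sequence of finite 2-variation converges, and the 2-variation of its tails tends to zero.

A nonnegative function $\omega(i,j)$ of integers $i\le j$ is *superadditive* if $\omega(i,l)+\omega(l,j)\le\omega(i,j)$ for $i\le l\le j$. Sums of such functions are superadditive. By Hölder's inequality, so are their weighted geometric means. We need the following form of Young's argument [17,9].

**Lemma 1.** *Let $\omega$ be superadditive, and suppose that $\|\Xi(i,j)-\Xi(i,l)-\Xi(l,j)\|\le\omega(i,j)^{3/2}$ whenever $i<l<j$. Then*
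$$\Big\|\Xi(i,j)-\sum_{k=i}^{j-1}\Xi(k,k+1)\Big\|\lesssim\omega(i,j)^{3/2},$$
*with an absolute constant.*

*Proof.* A partition of $[i,j]$ into $m\ge2$ intervals contains two adjacent ones on whose union $\omega$ is at most $2\omega(i,j)/(m-1)$. Merge them and repeat. The errors add up to at most $\omega(i,j)^{3/2}\sum_{m\ge2}(2/(m-1))^{3/2}$. ∎

## 3. Superlinear convergence

### 3.1. Statement of results

**Theorem 1 (Finite 2-variation suffices).** *Suppose that (H1)–(H3) hold, that $J$ is symmetric, and that $\{1/\lambda_k\}$ has finite 2-variation. Then*

(i) *$y^{kT}s^k>0$ for all large $k$;*

(ii) *$H_k$ converges to a positive definite matrix;*

(iii) *$\sum\rho_k^2<\infty$, so that $z^k\to\bar z$ Q-superlinearly.*

In the next two theorems, $J$ is any symmetric positive definite matrix that is not a multiple of $I$. We take $T=\nabla f$ for $f(z)=\frac12z^TJ^{-1}z$, and $w^k=D_k(z^k)$ exactly. Thus (H1) and (H2) hold.

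**Theorem 2 (No weaker gauge suffices).** *Let $\varphi\ge0$ be nondecreasing with $\varphi(x)=o(x^2)$ as $x\downarrow0$. Let $\lambda_\infty\in(1,\infty]$ and $\bar\rho\in(0,1)$. There are $z^0$, $H_0$ and parameters $\lambda_k\to\lambda_\infty$ such that $\{1/\lambda_k\}$ has finite $\varphi$-variation and*
$$\limsup_{k\to\infty}\rho_k=\bar\rho .$$
*Moreover, $\sup_k|1/\lambda_k-1/\lambda_\infty|$ and $\|H_0-G_0^{-1}\|$ can be made arbitrarily small.*

**Theorem 3 (Small consecutive increments do not suffice).** *For every nonempty open interval in $(1,\infty)$, there are $z^0$, $H_0$ and parameters in that interval such that $\sum|\Delta\lambda_k|^p<\infty$ for all $p>1$ and $0<\limsup\rho_k<1$.*

*Remarks.*

1. Theorem 1 covers every monotone parameter sequence and every sequence with $\sum|\mu_k-\mu_\infty|^2<\infty$. It also covers $\lambda_k=3k^{1/6}/(2+\sin k^{1/4})$, $k\ge1$, whose reciprocals are neither square-summable nor of bounded variation. No relation between $\lambda_k$ and $\|J\|$ is needed.
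2. The runs in Theorems 2 and 3 satisfy (H3), and one can arrange $\lambda_k>2\|J\|$ throughout. Constancy of the parameter is then the only hypothesis of [5, Theorem 1] that they violate.
3. With $\varphi(x)=x^2/\ln(e/x)$ for small $x$, Theorem 2 gives a single sequence of finite $p$-variation for all $p>2$.
4. On these quadratics the classical method, $H_k\equiv I$, has $\rho_k\le\|J\|/\lambda_k$. For $\lambda_\infty=\infty$ it is therefore the updating that destroys Q-superlinear convergence.
5. The slow steps in the examples are rare, and we make no claim against R-superlinear convergence. We do not treat Broyden's update, nor do we decide whether convergence of $\mu_k$ together with $\sum(\Delta\mu_k)^2<\infty$ suffices.

### 3.2. Convergence proof

Assume the hypotheses of Theorem 1, with $\bar z=0$. All indices in this subsection are sufficiently large. Constants never depend on the indices or on the size of $B_k$. Put
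$$\varepsilon_k=\delta_k+\delta_{k+1}+\|z^k\|,\qquad \Psi_k=\operatorname{tr}(G_k^{-1}B_k)-\ln\det B_k .$$
The $\varepsilon_k$ are summable, and $\Psi_k$ is the potential of [6] with a moving weight.

For $x=(B,\mu)$, with $B$ positive semidefinite and $\mu\in[0,1]$, let $\|x\|=\|B\|+|\mu|$ and
$$N(x)=G(\mu)^{-1/2}BG(\mu)^{-1/2}-I .$$
Write $x_k=(B_k,\mu_k)$ and $N_k=N(x_k)$. Part (c) of the next lemma says that, to first order, the update acts only on vectors that $N_k$ almost annihilates.

**Lemma 2.** *We have $y^{kT}s^k>0$. There are $d_k\ge0$ and $c_1>0$ such that, with*
$$e_k=d_k+\rho_k^2+\rho_{k+1}^2+(\Delta\mu_k)^2+\varepsilon_k,$$
*the following hold.*

(a) $\Delta\Psi_k=\Delta\mu_k\operatorname{tr}(JB_{k+1})-d_k+O((\Delta\mu_k)^2+\varepsilon_k)$.

(b) *$\rho_k^2\lesssim d_k+\varepsilon_k$ and $\|\Delta B_k\|\lesssim1+d_k$.*

(c) *If $e_k\le c_1$, then $\|\Delta x_k\|^2\lesssim e_k$ and*
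$$G_k^{-1/2}\Delta B_kG_k^{-1/2}=uv^T+vu^T+O(e_k),$$
*where $\|u\|=1$, $\|v\|+\|N_ku\|\lesssim\sqrt{e_k}$ and $\|N_kv\|\lesssim e_k$.*

*Proof.* We have $z^k+D_k(z^k)\in T^{-1}(-\mu_kD_k(z^k))$ and $\|D_k(z^k)\|\le\|z^k\|$ by [16, Proposition 1]. Hence (H1) and (H2) give
$$w^k=-G_kz^k+O\big((\delta_k+\|z^k\|)\|z^k\|\big).\tag{2}$$
By (H3), $n_k=\|G_k^{1/2}s^k\|$ is comparable to $\|z^k\|$. Define
$$u=\frac{G_k^{1/2}s^k}{n_k},\quad r=\frac{G_k^{1/2}z^{k+1}}{n_k},\quad \hat w=\frac{G_k^{-1/2}w^k}{n_k},\quad \hat y=\frac{G_k^{-1/2}y^k}{n_k}.$$
Then $\|r\|$ is comparable to $\rho_k$, and (2) gives
$$\hat w=u-r+O(\varepsilon_k),\qquad \hat y=u+O(\rho_k|\Delta\mu_k|+\varepsilon_k).\tag{3}$$
In particular $u^T\hat y>0$, so the update is performed. Since $B_ks^k=w^k$, we also have $u^T\hat w>0$, and (1) yields
$$G_k^{-1/2}\Delta B_kG_k^{-1/2}=\frac{\hat y\hat y^T}{u^T\hat y}-\frac{\hat w\hat w^T}{u^T\hat w},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{u^T\hat y}{u^T\hat w}.\tag{4}$$

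For a vector $a$ with $\tau=u^Ta>0$, let
$$F(a)=\frac{\|a\|^2}{\tau}-1-\ln\tau=(\tau-1-\ln\tau)+\frac{\|a-\tau u\|^2}{\tau}.$$
By (4), $\Delta\Psi_k=\Delta\mu_k\operatorname{tr}(JB_{k+1})+F(\hat y)-F(\hat w)$. Put $d_k=F(\hat w)$. We have $F(a)\lesssim\|a-u\|^2$ near $u$. On bounded sets, $\|a-u\|^2\lesssim F(a)$ and $\|a\|^2/\tau\lesssim1+F(a)$. Together with (3) and (4), this proves (a) and (b).

For small $e_k$, the matrix in (4) equals $ur^T+ru^T-(u^Tr)uu^T+O(e_k)$. This gives the bound on $\Delta x_k$. Let $r'=-G_k^{1/2}s^{k+1}/n_k$. Then $r'=r+O(\rho_k\rho_{k+1})$, so the representation in (c) holds with $v=r'-\frac12(u^Tr')u$. Clearly $v$ and $N_ku=\hat w-u$ are $O(\sqrt{e_k})$. Finally, by (2),
$$(B_k-G_k)s^{k+1}=-G_{k+1}z^{k+2}+O(\varepsilon_k\|z^{k+1}\|)+(\Delta G_k-\Delta B_k)s^{k+1}.$$
The right side is $O(\sqrt{e_k}\,\|z^{k+1}\|)$. Hence $N_kr'$ and $N_kv$ are $O(e_k)$. ∎

We next separate the small eigenvalues of $N$ from the others. Fix a smooth $\chi$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. For $0<b\le1$, define
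$$\Lambda_b(x)=G^{1/2}N\chi(N/b)G^{1/2},\qquad \Theta_b(x)=B-G-\Lambda_b(x),$$
and let $\Theta_b'=\partial\Theta_b/\partial\mu$.

**Lemma 3.** *The following hold uniformly in $b$ and $x$.*

(a) *$\|\Lambda_b\|\lesssim b$, and for $m=1,2,3$ the derivatives of $\Theta_b$ of order $m$ are $O(b^{1-m})$.*

(b) *There is $c_2\in(0,\frac12]$ with this property. If $N(x)$ has an eigenvalue with modulus in $[b/8,b/2]$ and $\|x'-x\|\le c_2b$, then $N(x')$ has one with modulus in $[b/16,b]$.*

(c) *If $e_k\le c_1$, then $\Theta_b(x_{k+1})-\Theta_b(x_k)=\Theta_b'(x_k)\Delta\mu_k+O(e_k/b)$.*

*Proof.* The matrix $\Gamma=(2I+N)^{-1}=G^{1/2}(B+G)^{-1}G^{1/2}$ has bounded derivatives of every order in $x$, however large $B$ is. Weyl's eigenvalue inequality for $\Gamma$ gives (b).

We can write $N\chi(N/b)=\phi_b(\Gamma)$. Here $\phi_b$ is supported in an interval of length $O(b)$, and $\phi_b^{(m)}=O(b^{1-m})$ for every $m$. By Fourier inversion, the $m$th derivative of the matrix function $\phi_b$ is bounded by a multiple of $\int|\xi|^m|\hat\phi_b(\xi)|\,d\xi\lesssim b^{1-m}$. The chain rule gives (a).

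For (c), Taylor's formula leaves a remainder $O(\|\Delta x_k\|^2/b)=O(e_k/b)$. It remains to estimate the $B$-derivative of $\Theta_b$ in the direction $\Delta B_k$. We have $\Theta_b=G^{1/2}f_b(N)G^{1/2}$, where $f_b$ vanishes on $[-b/4,b/4]$. Let $P$ be the spectral projector of $N_k$ for that interval. In an eigenbasis of $N_k$, the derivative of the matrix function $f_b$ multiplies entries by the divided differences of $f_b$ [2, Chap. V]. It therefore annihilates every matrix of the form $PZP$, and it is bounded by (a). Lemma 2(c) gives $\|u-Pu\|\lesssim\sqrt{e_k}/b$ and $\|v-Pv\|\lesssim e_k/b$. Thus $uv^T-Puv^TP=O(e_k/b)$, which proves (c). ∎

For an interval $[i,j]$, put
$$A(i,j)=\sum_{k=i}^{j-1}(x_k-x_i)\Delta\mu_k,\qquad S(i,j)=\sum_{k=i}^{j-1}e_k .$$
Then
$$A(i,j)=A(i,l)+A(l,j)+(x_l-x_i)(\mu_j-\mu_l).\tag{5}$$
Let $X^2$ and $Y^2$ be the 2-variations of $\{x_k\}$ and $\{\mu_k\}$ on $[i,j]$, so that $Y\le X$. Let $\Omega$ be the largest sum of the values of $\|A\|$ over the intervals of a partition of $[i,j]$. The functions $X^2,Y^2,\Omega,S$ are superadditive, and so is
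$$\omega=X^2+\Omega+S .$$

**Lemma 4.** *There is $c_0>0$ such that, on every interval with $S+Y^2\le c_0$,*
$$X^2\lesssim S+Y^2\qquad\text{and}\qquad\Omega\lesssim Y .$$

*Proof.* Take $c_0\le c_1$. In Steps 1–4 we also assume $0<\omega\le1$; the case $\omega=0$ is trivial.

*Step 1: increments of $\Theta_b$.* Let
$$\Xi(i,j)=\Theta_b'(x_i)(\mu_j-\mu_i)+\nabla\Theta_b'(x_i)A(i,j).$$
Then $\Xi(k,k+1)=\Theta_b'(x_k)\Delta\mu_k$. By (5), the defect $\Xi(i,j)-\Xi(i,l)-\Xi(l,j)$ equals
$$\big[\Theta_b'(x_i)+\nabla\Theta_b'(x_i)(x_l-x_i)-\Theta_b'(x_l)\big](\mu_j-\mu_l)+\big[\nabla\Theta_b'(x_i)-\nabla\Theta_b'(x_l)\big]A(l,j).$$
This is $O((X^2Y+X\Omega)/b^2)$. Both $X^2Y$ and $X\Omega$ are $3/2$ powers of superadditive functions. Lemmas 1 and 3(c) therefore give
$$\|\Theta_b(x_j)-\Theta_b(x_i)-\Theta_b'(x_i)(\mu_j-\mu_i)\|\lesssim\frac{S+\Omega}{b}+\frac{X^2Y+X\Omega}{b^2}.\tag{6}$$

*Step 2: sums involving $\Theta_b$.* Suppose that $\omega\le b^2$. On every subinterval, the right side of (6) is then $O(\omega/b)$. The $\mu$-component of $A(i,j)$ is
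$$a(i,j)=\tfrac12(\mu_j-\mu_i)^2-\tfrac12\sum_{k=i}^{j-1}(\Delta\mu_k)^2=O(Y^2).$$
Now take $\Xi(i,j)=\Theta_b(x_i)(\mu_j-\mu_i)+\Theta_b'(x_i)a(i,j)$. By (5) and (6), its defect is $O((\omega Y+XY^2)/b)=O(\omega Y/b)$. Lemma 1 yields
$$\Big\|\sum_{k=i}^{j-1}(\Theta_b(x_k)-\Theta_b(x_i))\Delta\mu_k\Big\|\lesssim Y^2+\omega Y/b\lesssim bY.\tag{7}$$

*Step 3: the bound $\Omega\lesssim\sqrt\omega\,Y$.* Put $b=\sqrt{\omega(i,j)}$ and $b_m=2^{-m}b$. We have
$$B=G+\Theta_b+\sum_{m\ge0}\Pi_m,\qquad \Pi_m=\Lambda_{b_m}-\Lambda_{b_{m+1}}=\Theta_{b_{m+1}}-\Theta_{b_m}.$$
Insert this decomposition into the $B$-component of $A(i,j)$.

- The term $G$ contributes $O(Y^2)$, by comparison with $\int_{\mu_i}^{\mu_j}(G(\mu)-G_i)\,d\mu$.
- The term $\Theta_b$ contributes $O(bY)$, by (7).
- The terms $\Pi_m(x_i)(\mu_j-\mu_i)$ contribute $O(bY)$ in total, since $\|\Pi_m\|\lesssim b_m$.

We are left with $\sum_m\sum_k\Pi_m(x_k)\Delta\mu_k$.

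For each $m$, form blocks as follows. Take the first unused $k\in[i,j-1]$ with $\Pi_m(x_k)\ne0$. Let $k'\le j-1$ be the largest index with $\omega(k,k')\le c_2^2b_m^2$. The block is $Q=[k,k'+1]$, and the search resumes at $k'+1$. Apply (7) on $[k,k']$ with $b_m$ and $b_{m+1}$, and estimate the last term directly. This shows that the indices $k,\dots,k'$ contribute $O(b_mY(Q))$.

The final blocks of all levels together contribute $O(bY)$. Every other block satisfies $b_m\lesssim\sqrt{\omega(Q)}$, by the maximality of $k'$.

Now $\Pi_m(x_k)\neq0$ requires an eigenvalue of $N_k$ with modulus in $[b_m/8,b_m/2]$. By Lemma 3(b), each of $N_k,\dots,N_{k'}$ has an eigenvalue with modulus in $[b_m/16,b_m]$. A given matrix has this property for at most $5n$ values of $m$. Thus every unit interval lies in at most $5n$ blocks, and the blocks can be sorted into $5n$ families of non-overlapping intervals. By the Cauchy–Schwarz inequality and superadditivity,
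$$\sum_Q\sqrt{\omega(Q)}\,Y(Q)\le5n\sqrt{\omega(i,j)}\,Y(i,j).$$
We have proved $\|A\|\lesssim\sqrt\omega\,Y$. This applies to every subinterval, so summing over a partition gives $\Omega\lesssim\sqrt\omega\,Y$.

*Step 4: the bound $\omega\lesssim S+Y^2$.* Use (6) with $b=\eta\sqrt\omega$, where $0<\eta<1$. Since $B=G+\Theta_b+O(b)$, Step 3 gives
$$\|x_j-x_i\|\lesssim\eta\sqrt\omega+\eta^{-2}(\sqrt S+Y).$$
This again holds on every subinterval. Square it, sum over a partition, and add the bound on $\Omega$. We obtain
$$\omega\lesssim\eta^2\omega+\eta^{-4}(S+Y^2),$$
with a constant independent of $\eta$. A small fixed $\eta$ yields $\omega\le C_1(S+Y^2)$.

*Step 5: removal of the extra assumption.* We use induction on $j-i$. By the triangle inequality and (5),
$$X(i,j)\le X(i,j-1)+\|\Delta x_{j-1}\|,\qquad \Omega(i,j)\le\Omega(i,j-1)+X(i,j-1)|\Delta\mu_{j-1}|.$$
Hence $\omega(i,j)\lesssim\omega(i,j-1)+e_{j-1}\le(C_1+1)c_0$. For small $c_0$ this gives $\omega(i,j)\le1$, so Steps 1–4 apply on $[i,j]$. ∎

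*Proof of Theorem 1.* Part (i) is contained in Lemma 2. Fix $i$ so large that $\sum_{k\ge i}\varepsilon_k\le1$ and $Y(i,j)\le\eta$ for all $j>i$. The number $\eta\le1$ is chosen below.

Partition $[i,j]$ by $i=k_0<\dots<k_m=j$. Here $k_{l+1}$ is the first index for which $S+Y^2$ exceeds $c_0$ on $[k_l,k_{l+1}]$, or $j$ if there is none. Then $m\lesssim1+S(i,j)$. Apply Lemma 4 on $[k_l,k_{l+1}-1]$, and Lemma 2(b) to the remaining step. With $S_l=S(k_l,k_{l+1})$, we get
$$\|B_{k_{l+1}}-B_{k_l}\|\lesssim1+S_l,\qquad \Big\|\sum_{k=k_l}^{k_{l+1}-1}(B_{k+1}-B_{k_l})\Delta\mu_k\Big\|\lesssim\eta(1+S_l).$$
Summation by parts gives
$$\sum_{l=0}^{m-1}B_{k_l}(\mu_{k_{l+1}}-\mu_{k_l})=B_i(\mu_j-\mu_i)+\sum_{l=1}^{m-1}(B_{k_l}-B_{k_{l-1}})(\mu_j-\mu_{k_l}).$$
Therefore $\|\sum_{k=i}^{j-1}B_{k+1}\Delta\mu_k\|\lesssim\eta(\|B_i\|+1+S(i,j))$.

By Lemma 2(b), $S(i,j)\lesssim1+\sum_{k=i}^{j-1}d_k$. Summing Lemma 2(a), we find
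$$\Psi_j+\sum_{k=i}^{j-1}d_k\le\Psi_i+C(1+\|B_i\|)+C\eta\sum_{k=i}^{j-1}d_k,$$
where $C$ does not depend on $\eta,i,j$. Choose $\eta\le1/(2C)$. Since $\Psi_j\ge\operatorname{tr}B_j-\ln\det B_j$, the matrices $B_j$ and $B_j^{-1}$ are bounded, and $\sum e_k<\infty$. This proves (iii).

Lemma 4 now applies on every interval that is sufficiently far out. Hence $\{B_k\}$ has finite 2-variation and converges, which proves (ii). ∎

## 4. Construction of the examples

The idea is to keep the iterates close to one eigenvector of $H_kG_k$, so that the other eigenvalue $K$ is never tested. We move $K$ away from $1$ and then direct a single step along its eigenvector. That step has ratio close to $|K-1|$.

### 4.1. The iteration in the plane

For the quadratic $f$ we have $w^k=-G_kz^k$. Choose a plane spanned by eigenvectors of $J$ with distinct eigenvalues $j_1,j_2$. Take $z^0$ in this plane, and take $H_0$ block diagonal and equal to $G_0^{-1}$ on the orthogonal complement. The iterates remain in the plane, so we may assume
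$$G(\mu)=\operatorname{diag}(\alpha,\beta),\qquad \alpha=\frac1{1+\mu j_1},\qquad \beta=\frac1{1+\mu j_2}.$$
Then $\alpha',\beta'<0$, and $\ell:=(\ln(\beta/\alpha))'=(j_1-j_2)\alpha\beta$ is nonzero.

Write $z^k=r_k(1,t_k)^T$, and put
$$q_k=r_{k+1}/r_k,\qquad\theta_k=t_{k+1}-t_k,\qquad h_k=\det H_k .$$
The *state* at time $k$ is $(\mu_k,t_k,h_k,q_k,\theta_k)$. We omit the index $k$ and mark the next two indices by $+$ and $++$. Let
$$\tau=(1-q)\alpha+\beta t(t-qt_+),\qquad \hat\tau=(1-q)\alpha_++\beta_+t_+(t-qt_+).$$
Then $w^Ts=r^2\tau$ and $y^Ts=r^2(\tau-q\hat\tau)$. When $y^Ts>0$, the determinant formula for (1) reads
$$h_+=h\tau/(\tau-q\hat\tau).\tag{8}$$

The matrix $H_+$ is symmetric and satisfies $H_+y=s$ and $H_+w_+=s_+$. Hence
$$y^Tz_{++}=z^T(G_+-G)z_+,\qquad \det(s,s_+)=h_+\det(w,w_+).$$
For $q\ne0$, these relations become
$$q_+\big[\alpha-q\alpha_++(\beta t-q\beta_+t_+)t_{++}\big]=\alpha-\alpha_++(\beta-\beta_+)tt_+,\tag{9}$$
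$$(1-q_+)\theta-q_+(1-q)\theta_+=h_+(\alpha\beta_+t_+-\alpha_+\beta t).\tag{10}$$
Because $y^Ts\neq0$, they determine $z_{++}$. Every solution of (8)–(10) with $q\ne0$ and $\tau>q\hat\tau$ is therefore a true step of the algorithm.

We treat $\theta_+$ as an *input* and solve for $(\mu_+,q_+)$. The equations remain smooth at $q=0$. Put
$$K=\frac{h\alpha\beta}{1-q},\qquad p=(\mu,t,K),\qquad \mathcal M=\{0<\mu<1,\ t\ne0,\ K>0,\ K\ne1\}.$$
If $\theta=0$, then $z$ is an eigenvector of $HG$ with eigenvalue $1-q$. The other eigenvalue is $K$, and its eigenvector has slope $t^*=-\alpha/(\beta t)$.

**Lemma 5.** *Consider a state with $\theta=0$, $q<1$ and $p\in\mathcal M$, and an input $\theta_+\in\{0,t^*-t\}$. For nearby states and inputs, (8)–(10) have a smooth solution with $\tau>q\hat\tau$ and $p_+-p=O(|\theta|)$. In this solution, $q_+$ is $\theta$ times a nonvanishing smooth function.*

*Proof.* Whenever $\theta=0$, the pair $(\mu_+,q_+)=(\mu,0)$ is a solution. It has $K_+=K$ and $\tau-q\hat\tau=(1-q)^2(\alpha+\beta t^2)>0$. The linearized equations in $(\Delta\mu,q_+,\theta)$ are
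$$\begin{aligned}(1-q)(\alpha+\beta tt_{++})q_+&=-(\alpha'+\beta't^2)\Delta\mu,\\ (1-K)\theta-(1-q)\theta_+q_+&=Kt\ell\,\Delta\mu .\end{aligned}\tag{11}$$
For either input, this system determines $(\Delta\mu,q_+)$ and makes $q_+$ a nonzero multiple of $\theta$. Apply the implicit function theorem. ∎

To describe these steps to second order, define on $\mathcal M$
$$\kappa=\frac{j_2+j_1t^2}{1+\mu j_2+(1+\mu j_1)t^2},\qquad \nu=\frac{\beta t}{\alpha+\beta t^2},\qquad c=\frac{(K-1)(\alpha'+\beta't^2)}{Kt\ell(\alpha+\beta t^2)}\ne0,$$
together with the one-forms
$$\pi_1=\frac{dK}K+\kappa\,d\mu,\qquad \pi_2=-\frac{(K-1)\,dt+Kt\ell\,d\mu}{c}.$$
The forms $dt,\pi_1,\pi_2$ are linearly independent at every point.

**Lemma 6.** *Let $p$ range over a compact subset of $\mathcal M$, and let $q,\theta,\theta_+=O(\eta)$ with $\eta$ small. Let $\bar p=(p+p_+)/2$. The step of Lemma 5 satisfies $q_+=c\theta+O(\eta^2)$ and*
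$$\pi_1(\bar p)\Delta p=\nu q\theta-\nu_+q_+\theta_++O(\eta^3),\tag{12}$$
$$\pi_2(\bar p)\Delta p=\tfrac12\theta^2+\theta\theta_++O(\eta^3).\tag{13}$$

*Proof.* The formula for $q_+$ follows from (11). Bars will denote values at $\bar p$. Define $\tilde q$ by
$$1-\tilde q=\frac{\alpha_++\beta_+tt_+}{\alpha+\beta tt_+}.$$
The bracket in (9) is $(\alpha+\beta tt_+)(1-q+\nu\theta_+)+O(\eta^2)$. Hence
$$q_+=\tilde q+qq_+-\nu q_+\theta_++O(\eta^3).$$
Also $\hat\tau/\tau=1-q_++\nu\theta+O(\eta^2)$. By (8),
$$\begin{aligned}\Delta\ln K&=\Delta\ln(\alpha\beta)-\ln(1-q_+)+\ln\frac{1-q}{1-q\hat\tau/\tau}\\ &=\Delta\ln(\alpha\beta)-\ln(1-\tilde q)+\nu q\theta-\nu q_+\theta_++O(\eta^3).\end{aligned}\tag{14}$$
The first two terms of the last line are the increment in $\mu$ of $-\ln(1/\beta+tt_+/\alpha)$, with $tt_+$ held fixed. Since $tt_+=\bar t^2+O(\eta^2)$, they equal $-\bar\kappa\Delta\mu+O(\eta^3)$. This proves (12).

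Next, $h_+\alpha\beta=K+O(\eta^2)$, and
$$\alpha\beta_+t_+-\alpha_+\beta t=\alpha\alpha_+\Delta(\beta t/\alpha)=\bar\alpha\bar\beta(\theta+\bar t\bar\ell\Delta\mu)+O(\eta^3).$$
By (14), $K\bar\alpha\bar\beta/(\alpha\beta)=\bar K(1-q_+/2)+O(\eta^2)$. Equation (10) thus becomes
$$\theta-q_+(\theta+\theta_+)=\bar K(1-q_+/2)(\theta+\bar t\bar\ell\Delta\mu)+O(\eta^3).$$
Dividing by $1-q_+/2$ gives
$$(\bar K-1)\theta+\bar K\bar t\bar\ell\Delta\mu=-q_+(\theta/2+\theta_+)+O(\eta^3),$$
which is (13). ∎

### 4.2. Steering the untested eigenvalue

**Definition 2.** A *stop* is a finite run $z^0,\dots,z^{N+1}$, with parameters $\mu_0,\dots,\mu_N$, such that

- all $r_k$ are nonzero, $\theta_N=0$, and $p_N\in\mathcal M$;
- $\theta_N$ can be given any small value by changing $\mu_N$ alone, and the last state depends smoothly on that value.

Its *position* is $p_N$.

At a stop $q_N<1$, because $1-q_N$ is an eigenvalue of $H_NG_N$. When we *extend* a stop, we first change $\mu_N$ slightly and then append steps. Earlier parameters are left alone, so repeated extensions define an infinite run.

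A stop with $N=0$ exists at every position. Take $z^0=(1,t)^T$ and $H_0=G_0^{-1/2}MG_0^{-1/2}$. Here $M$ is symmetric with eigenvalues $1-q$ and $K$, the first having eigenvector $G_0^{1/2}z^0$, and $q\ne0$ is small. Since $t\ell\ne0$, the vector $H_0G'(\mu_0)z^0$ is not parallel to $z^0$. Thus $\partial\theta_0/\partial\mu_0\ne0$. If $K$ is close to $1$, then $H_0$ is close to $G_0^{-1}$.

Call a path in $\mathcal M$ *admissible* if it consists of finitely many compact smooth arcs, on each of which $\pi_1$ vanishes and $\pi_2$ vanishes nowhere. Call a compact regular arc *neutral* if both forms vanish on it.

**Lemma 7.** *Let $\gamma$ be an admissible path or a neutral arc that begins at the position of a stop. For small $\eta>0$, the stop extends to a new stop with*
$$p_k=\gamma(u_k)+O(\eta),$$
*where the $u_k$ are nondecreasing and run from the beginning of $\gamma$ to its end. The values $\mu_N$ and $\rho_N$ change by $O(\eta)$, and all new $\rho_k$ and $\Delta\mu_k$ are $O(\eta)$. The number of new steps is $O(\eta^{-2})$ for an admissible path and $O(\eta^{-1})$ for a neutral arc.*

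*Proof.* Set $\theta_N=\eta$. All later inputs will be of size $O(\eta)$ and nonzero, except that the last is zero. By Lemma 5, the first step moves $p$ by $O(\eta)$. As long as $p_k$ stays near $\gamma$, all later $q_k$ are nonzero and $O(\eta)$. The steps are therefore true steps, and they end in a stop.

Let $V$ be the vector field with $dt(V)=1$ and $\pi_1(V)=\pi_2(V)=0$. Lemma 6 gives
$$\Delta p_k=\theta_kV(p_k)+O(\eta^2).\tag{15}$$
A neutral arc is an integral curve of $\pm V$. With the constant input $\pm\eta$, (15) is Euler's method for that curve, and the assertion follows from Gronwall's inequality.

Now consider an arc of an admissible path. Parametrize it so that $\pi_2(\gamma')$ is identically $2$ or $-2$, and let $a(u)=dt(\gamma'(u))$. Supply the inputs in blocks of four. In the two cases, the block at $u=m\eta^2$ is respectively
$$\eta(1,1,-1,-1)\qquad\text{or}\qquad\eta(1,-1,1,-1),$$
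with $\eta^2a(u)/4$ added to each entry.

Over an interior block, $t$ changes by $\eta^2a(u)$. The right sides of (13) sum to $2\eta^2+O(\eta^3)$ for the first pattern and to $-2\eta^2+O(\eta^3)$ for the second. The right sides of (12) telescope to $O(\eta^3)$, because $q_k=c\theta_{k-1}+O(\eta^2)$ and the inputs are periodic up to $O(\eta^2)$.

We may freeze the forms at the start $p_k$ of the block. Indeed, by (15), the resulting error is $O(\eta^3)$ plus a bounded multiple of
$$\sum_{l=k}^{k+3}(\bar t_l-t_k)\theta_l=\tfrac12(t_{k+4}-t_k)^2=O(\eta^4).$$
Consequently
$$p_{k+4}=p_k+\eta^2Z(u,p_k)+O(\eta^3),$$
where $Z$ is defined by $dt(Z)=a(u)$, $\pi_1(Z)=0$ and $\pi_2(Z)=\pm2$. In the first and last block of each arc, the error is $O(\eta^2)$ instead.

The arc solves $\gamma'=Z(u,\gamma)$. Gronwall's inequality, applied to the arcs in succession, bounds the total error by $O(\eta)$. In particular, $p_k$ stays near $\gamma$. ∎

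**Lemma 8.** *A stop at $(\mu,t,K)$ extends by two steps to a stop with the following properties, to any prescribed accuracy:*
$$\mu_N,\ \mu_{N+1},\ \mu_{N+2}\approx\mu,\qquad \rho_{N+1}\approx0,\qquad \rho_{N+2}\approx|K-1|,\qquad K_{N+2}\approx1 .$$
*The change in $\rho_N$ is arbitrarily small, and the sign of $K_{N+2}-1$ can be prescribed.*

*Proof.* We choose the inputs so that $t_{N+2}=t_{N+3}=\tilde t$, with $\tilde t$ near $t^*$.

First consider the limiting case $\theta_N=0$. By Lemma 5, the next state has position $(\mu,t,K)$, with $q=0$ and $\theta=\tilde t-t$. For input zero, (9) and (10) read
$$q_+(\alpha+\beta t\tilde t)=\alpha-\alpha_++(\beta-\beta_+)t\tilde t,$$
$$(1-q_+)(\tilde t-t)=\frac{K}{\alpha\beta}(\alpha\beta_+\tilde t-\alpha_+\beta t).$$
At $\tilde t=t^*$ they have the solution $(\mu_+,q_+)=(\mu,1-K)$. There the first equation does not involve $q_+$, and its right side has $\mu_+$-derivative $\alpha\ell\ne0$. The second equation determines $q_+$. So the Jacobian is nonsingular, and differentiation gives
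$$\frac{d\mu_+}{d\tilde t}=\frac{(1-K)\beta t}{\alpha\ell}\ne0 .$$
Thus $\mu_+-\mu$ can be made small and of either sign. The second equation also gives
$$\frac1{K_+}=\frac{\tilde t\,\alpha/\alpha_+-t\,\beta/\beta_+}{\tilde t-t}.$$
Since $t\tilde t<0$, this is a convex combination of $\alpha/\alpha_+$ and $\beta/\beta_+$. Hence $K_+-1$ is small and has the sign of $\mu-\mu_+$.

Fix a suitable $\tilde t$, and then take $\theta_N\ne0$ sufficiently small. By Lemma 5, $q_{N+1}$ is small and nonzero. The solution just found persists, has $\tau>q\hat\tau$, and depends smoothly on the last input. We obtain a stop, and $\rho_{N+2}=|q_{N+2}|$ is close to $|K-1|$. ∎

### 4.3. Proofs of Theorems 2 and 3

The function $\kappa$ is a weighted average of the distinct positive numbers $j_1\alpha$ and $j_2\beta$. On $0\le\mu\le1$ it therefore lies between two positive constants $\kappa_0$ and $\kappa_1$. It is also strictly monotone in $t^2$. We can thus order $\{1,2\}=\{t^\sharp,t^\flat\}$ so that
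$$\kappa(\mu,t^\sharp)-\kappa(\mu,t^\flat)\ge\kappa_2>0\qquad(0\le\mu\le1).\tag{16}$$

*Proof of Theorem 2.* Let $\mu_\infty=1/\lambda_\infty$. Choose $a_0>0$, as small as desired, with $\mu_\infty+a_0<1$ and $e^{\kappa_1a_0}<\sqrt{1+\bar\rho}$. Put $a_m=2^{-m}a_0$ and $I_m=(\mu_\infty,\mu_\infty+a_m)$.

We construct the run in phases. Phase $m$ begins at a stop with $\mu\in I_m$ and $1<K<\sqrt{1+\bar\rho}$. For $m=0$ we use a stop with $N=0$, for which $H_0$ can be arbitrarily close to $G_0^{-1}$.

Define a path by prescribing $(\mu,t)$ and letting $K$ follow $d\ln K=-\kappa\,d\mu$. First lower $\mu$, at fixed $t$, to some $\mu^+\in I_{m+1}$. Then choose $\mu^-\in(\mu_\infty,\mu^+)$ and repeat the following loop, keeping the sign of $t$.

1. Move $|t|$ to $t^\sharp$ at fixed $\mu$.
2. Lower $\mu$ to $\mu^-$ at fixed $t$.
3. Move $|t|$ to $t^\flat$ at fixed $\mu$.
4. Raise $\mu$ to $\mu^+$ at fixed $t$.

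By (16), $K$ stays above $1$, and each loop increases $\ln K$ by at least $\kappa_2(\mu^+-\mu^-)$. End the path when $K$ first reaches $1+\bar\rho$.

On each arc exactly one of $\mu$ and $t$ moves, so $\pi_2\ne0$ and the path is admissible. Its $\mu$-coordinate stays in $I_m$ and has total variation at most
$$L=3a_0+2\kappa_2^{-1}\ln(1+\bar\rho),$$
which does not depend on $m$.

Follow the path by Lemma 7, with a small $\eta$. Then apply Lemma 8, with accuracy $\eta$ and with the new $K$ above $1$. The resulting stop begins phase $m+1$.

By taking $\eta$ small enough in each phase, we keep all parameters of phase $m$ in $I_m$. We also ensure that the slow steps from Lemma 8 have ratios tending to $\bar\rho$, while the other ratios tend to zero. Thus $\lambda_k\to\lambda_\infty$ and $\limsup\rho_k=\bar\rho$.

It remains to bound the $\varphi$-variation. Choose $C_\varphi$ with $\varphi(x)\le C_\varphi x^2$ on $[0,2]$. Phase $m$ has at most $C_m\eta^{-2}$ indices, and on them $\mu_k$ differs from the $\mu$-coordinate of $\gamma(u_k)$ by at most $C_m\eta$. Here $C_m$ does not depend on $\eta$. Since $\varphi(x+x')\le\varphi(2x)+\varphi(2x')$, the $\varphi$-variation within the phase is at most
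$$4C_\varphi a_mL+C_m\eta^{-2}\varphi(4C_m\eta).$$
Because $\varphi(x)=o(x^2)$, we may choose $\eta$ so that the second term is at most $2^{-m}$.

For any increasing sequence of indices, at most one increment begins in phase $m$ and ends in a later phase. It contributes at most $C_\varphi a_m^2$. All these bounds are summable in $m$, so the $\varphi$-variation is finite. ∎

*Proof of Theorem 3.* Choose $\mu^-<\mu^+$ with reciprocals in the given interval, such that $W=\mu^+-\mu^-$ satisfies $e^{2\kappa_1W}<2$. Neutral arcs solve
$$\frac{d\ln K}{d\mu}=-\kappa,\qquad \frac{d\ln|t|}{d\mu}=-\frac{K\ell}{K-1}.$$
Suppose that $K>1$ and $\mu$ decreases, or that $K<1$ and $\mu$ increases. Then $|\ln K|$ grows at a rate between $\kappa_0$ and $\kappa_1$. Both right sides remain bounded, so the solution stays in $\mathcal M$ across the whole range of $\mu$.

Begin at a stop with $\mu$ near $\mu^+$ and $K$ slightly above $1$. Follow the neutral arc to $\mu^-$ by Lemma 7, and apply Lemma 8 with the new $K$ slightly below $1$. Follow the neutral arc from there to $\mu^+$, and apply Lemma 8 with the new $K$ slightly above $1$. Continue alternately.

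With sufficient accuracy at each stage, every application of Lemma 8 starts from
$$\kappa_0W/2\le|\ln K|\le2\kappa_1W,$$
and all ratios other than those of its slow steps tend to zero. Hence $0<\limsup\rho_k<1$.

The $m$th passage consists of $O(\eta^{-1})$ increments of size $O(\eta)$. We can therefore make $\sum|\Delta\mu_k|^{1+1/m}\le2^{-m}$ on that passage. It follows that $\sum|\Delta\mu_k|^p<\infty$ for every $p>1$. The $\lambda_k$ are bounded, so the same holds for $\Delta\lambda_k$. ∎
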